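# Panel Data Models with Weakly Identified Individual Effects: Efficient Estimation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies panel moment condition models in which the individual effects may be weakly identified or unidentified. Fernández-Val and Lee (2013) obtain a centered, efficient limit distribution for the common parameter when every individual effect is strongly identified. We remove that requirement. Our estimator is $\sqrt{nT}$-consistent and asymptotically normal without bias, with $n$ as large as any power of $T$ given enough derivatives and moments. It is asymptotically at least as precise as efficient GMM on the unknown set of individuals whose identification strength exceeds a threshold. The threshold can be any sequence of larger order than $(\log T/T)^{1/4}$, or than $T^{-1/2}$ if the moments are affine in the effects. Both orders are sharp. At strength $c(\log n/T)^{1/4}$, no estimator is uniformly $\sqrt{nT}$-consistent in a quadratic model, although the information of every individual is bounded away from zero. At any fixed multiple of $T^{-1/2}$, no estimator uniformly attains the usual variance in an affine model.

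## 1. Introduction

This paper studies inference on the common parameters of linear and nonlinear panel models when the time series of some individuals say little about their own coefficients. In a state-level demand equation with heterogeneous price effects, for instance, a tax instrument may move prices strongly in some states and hardly at all in others. The researcher does not know which states are which. A poorly estimated individual coefficient biases the estimating equation for the common parameter, and averaging over the cross section does not remove the bias.

Fernández-Val and Lee (2013, FL hereafter) develop fixed effects GMM (FE-GMM) for these models. Their main result, Theorem 5, states that bias corrected estimators satisfy
$$\sqrt{nT}(\hat\theta-\theta_0)\to_d N(0,J_s^{-1})\tag{1.1}$$
when $n$ and $T$ grow proportionally, where $J_s$ is the average information. They assume that the moments of every individual have a full rank Jacobian and a root that is well separated, uniformly over individuals. In their Section 2.1 they note the resulting sensitivity to weak instruments and leave its analysis open.

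We impose identification conditions only on cross sectional averages, and determine how much individual identification (1.1) requires. Let $\sigma_i$ be the smallest rate at which the moments of individual $i$ move away from zero as the individual effect moves away from its true value.

The first result is an estimator that needs no lower bound on $\min_i\sigma_i$ and no tail condition on the $\sigma_i$. A fixed fraction of them may be zero. The estimator uses all the information of the individuals with $\sigma_i\ge\tau$, provided $T\tau^4/\log T\to\infty$. If the moments are affine in the effects, $T\tau^2\to\infty$ is enough. We also drop the martingale difference assumption of FL and allow $n$ to grow polynomially in $T$.

The second result is that neither condition on $\tau$ can be relaxed, whatever the estimator. In the nonlinear case, the best possible rate of convergence deteriorates by a power of $n$ when $T\sigma_i^4$ is a small multiple of $\log n$.

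Much of the work on bias correction since Hahn and Newey (2004) and Hahn and Kuersteiner (2011) raises the order of the correction. Examples are Dhaene and Jochmans (2015) and Bonhomme, Jochmans and Weidner (2024). The closest paper for moment models is Bonhomme, Jochmans, Newey and Weidner (2026), who construct orthogonal moments of any fixed order. Their construction uses independent observations within each unit, a full rank Jacobian, and an estimate of its left inverse. Beyhum, Dhaene, Pakel and Weidner (2026) allow effects that cannot be consistently estimated, focusing on average effects in likelihood models with finitely many outcomes. For a single nonlinear GMM problem, the boundary $T^{-1/4}$ is known from Antoine and Renault (2009, 2012); see also Andrews and Mikusheva (2016) on the role of curvature. Our lower bound shows that exceeding this boundary is not enough in a panel. To our knowledge, the two panel thresholds have not been established before.

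The construction borrows several ideas. Graham and Powell (2012) trim nearly singular individuals, and Abadie, Gu and Shen (2024) use sample splitting to select groups by their first stage. We also screen on the set of approximate roots, in the spirit of Stock and Wright (2000) and Forneron (2024). Removing bias by evaluating a function at complex perturbations of the data goes back to Stefanski (1989). The nonlinear lower bound uses moment matching priors, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 gives two examples. Section 3 defines the model and the estimator. Section 4 contains the asymptotic theory and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendices.

## 2. Motivating examples

The discussion in this section is informal. Both examples are used again in Section 5. We write $e_j$ for the $j$th unit vector and $\mathrm i=\sqrt{-1}$.

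### 2.1. Random coefficients with weak instruments

Linear IV models with random coefficients have moments that are affine in the individual effects. A stylized version with two instruments is
$$g(z_{it};\theta,\alpha)=y_{it}-x_{it}\alpha-\theta e_1,\qquad \binom{x_{it}}{y_{it}}\sim \text{i.i.d. }N\left(\binom{\pi_i}{\pi_i\alpha_{i0}+\theta_0e_1},I_4\right).\tag{2.1}$$
Here $x_{it},y_{it}\in\mathbb R^2$ stand for the products of the instruments with the regressor and the outcome, and $\pi_i$ is the first stage.

With identity weighting, concentrating out $\alpha\in\mathbb R$ gives the score
$$e_1'(I-\bar x_i\bar x_i'/|\bar x_i|^2)(\bar y_i-\theta e_1).$$
By symmetry, its mean at $\theta_0$ is $\alpha_{i0}\pi_{i1}E\sin^2\varphi_i$, where $\varphi_i$ is the angle between $\bar x_i$ and $\pi_i$. For fixed $\pi_i\neq0$ this is the familiar bias of order $T^{-1}$. For $|\pi_i|$ of order $T^{-1/2}$ it has order $T^{-1/2}$. A fraction $n^{-1/2}$ of such individuals can therefore shift the average score by as much as its standard deviation.

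### 2.2. A quadratic model with two individual effects

Let $z_{it}=(\varsigma,y_{it})$, where $\varsigma>0$ is an observed constant and $y_{it}\in\mathbb R^3$ is i.i.d. normal over $t$ with identity covariance. Let
$$g(z_{it};\theta,\alpha)=y_{it}-\big(\varsigma\alpha_1+\alpha_1\alpha_2,\ \ \varsigma\alpha_2-\alpha_1^2,\ \ \theta+\alpha_1^2+\alpha_2^2\big)'.\tag{2.2}$$
If $\alpha_{i0}=\varsigma(r,r^2)'$ with $r$ small, the effect is globally identified with strength of order $\varsigma$, and
$$Ey_{it}=\varsigma^2\gamma(r)+\theta_0e_3,\qquad \gamma(r)=(r+r^3,\,0,\,r^2+r^4)'.$$
The real curve $\gamma$ is smooth and its tangent at the origin is orthogonal to $e_3$. The usual information calculation thus detects no difficulty in estimating $\theta$.

However, $\gamma$ returns to the origin at $r=\pm\mathrm i$, with tangents $(-2,0,\mp2\mathrm i)'$. A polynomial that vanishes on the real curve also vanishes on these complex branches. Its derivative at the origin in the direction $e_3$ is then zero. Polynomial restrictions that eliminate the effect thus carry no first order information about $\theta$ there. To do better, an estimator must isolate the real branch, and we will show that this requires $T\varsigma^4$ to be at least of order $\log n$.

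## 3. The Model and Estimators

We observe $z_{it}$ for $i\le n$ and $t\le T$. Probabilities are conditional on the individual effects, and the distribution of the data may change with $T$. The parameters $\theta_0\in\Theta\subset\mathbb R^{d_\theta}$ and $\alpha_{i0}\in\mathcal A\subset\mathbb R^{d_\alpha}$ satisfy
$$g_i(\theta_0,\alpha_{i0})=0,\qquad g_i(\theta,\alpha):=E[g(z_{it};\theta,\alpha)]\in\mathbb R^{d_g}.$$
The sets $\Theta$ and $\mathcal A$ and the dimensions are fixed, with $d_g>d_\alpha$.

Let $G_{\theta i}$ and $G_{\alpha i}$ be the Jacobians of $g_i$ at the true values. Let $\Omega_i$ be the long run variance of $g(z_{it};\theta_0,\alpha_{i0})$. With $^+$ the Moore–Penrose inverse, define
$$P(G,\Omega)=\Omega^{-1}-\Omega^{-1}G(G'\Omega^{-1}G)^+G'\Omega^{-1},$$
$$A_i=P(G_{\alpha i},\Omega_i)G_{\theta i},\qquad J_i=A_i'G_{\theta i}=A_i'\Omega_iA_i .$$
The *identification strength* of individual $i$ and the *information above strength* $\tau$ are
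$$\sigma_i=\inf_{\alpha\in\mathcal A\setminus\{\alpha_{i0}\}}\frac{|g_i(\theta_0,\alpha)|}{|\alpha-\alpha_{i0}|},\qquad J(\tau)=\frac1n\sum_{i=1}^n1\{\sigma_i\ge\tau\}J_i .$$
For interior $\alpha_{i0}$, the strength is at most the smallest singular value $\sigma_{\min}(G_{\alpha i})$, with equality if $g$ is affine in $\alpha$. It is zero if the rank condition fails or if there is a second root. The matrix $J(0)$ is the finite population version of $J_s$.

The estimator has a *general version*, and an *affine version* for functions $g$ that are affine in $\alpha$. Choose integers $b=b_T\to\infty$, as slowly as desired, with $b^2=o(\log T)$. Set
$$u=\Big(\frac{\log T}T\Big)^{1/4},\qquad \eta=b^2u^2,\qquad \tau=\begin{cases}b^2u&\text{(general version)},\\ b^2/\sqrt T&\text{(affine version).}\end{cases}\tag{3.1}$$

Let $\kappa$ and $s$ be as in Conditions 1 and 2 below, and fix an integer $K\ge\max(2\kappa+2,d_\alpha+1)$. The first $T_0=b\lfloor T/b^3\rfloor$ periods form the *pilot*. It is followed by $K$ *blocks* of $L=\lfloor(T-T_0)/K\rfloor-\ell$ consecutive periods, each preceded by a gap of $\ell=\lceil\sqrt T\rceil$ periods. Thus $KL/T\to1$.

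**Step 1: pilot estimates.** Let $\tilde g_i$ be the pilot average of $g$. Minimize $\sum_i\min_{\alpha\in\mathcal A}|\tilde g_i(\theta,\alpha)|^2$ over $\Theta$. Let $\tilde\theta$ be the point of $\Theta\cap(b/\sqrt T)\mathbb Z^{d_\theta}$ nearest to the minimizer. Let $\tilde\alpha_i$ minimize $|\tilde g_i(\tilde\theta,\cdot)|$ over $\mathcal A_T=\mathcal A\cap T^{-1}\mathbb Z^{d_\alpha}$. Ties are broken by a fixed rule.

Let $\tilde G_{\theta i}$ and $\tilde G_{\alpha i}$ be the Jacobians of $\tilde g_i$ at $(\tilde\theta,\tilde\alpha_i)$. Split the pilot into batches of $b$ consecutive periods, and let $U_{ir}$ be the sum of $g(z_{it};\tilde\theta,\tilde\alpha_i)$ over batch $r$. Set
$$\tilde\Omega_i=b^{-1}I+T_0^{-1}\sum_rU_{ir}U_{ir}',\qquad \tilde A_i=P(\tilde G_{\alpha i},\tilde\Omega_i)\tilde G_{\theta i},\qquad H_i=\tilde G_{\alpha i}^+ .$$

**Step 2: screening.** Set $S_i=1$ if the following requirements hold, and $S_i=0$ otherwise:

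- (S1) $\sigma_{\min}(\tilde G_{\alpha i})\ge\tau/2$.
- (S2) In the general version only, every $\alpha\in\mathcal A_T$ with $|\tilde g_i(\tilde\theta,\alpha)|\le\eta$ satisfies $|\alpha-\tilde\alpha_i|\le4u$.

**Step 3: weighted moments.** Define $w_1,\dots,w_K\in\mathbb C$ by $\prod_k(1+w_kx)=\sum_{j=0}^Kx^j/j!$. Taking logarithms gives
$$\sum_kw_k=1,\qquad \sum_kw_k^j=0\quad(2\le j\le K).\tag{3.2}$$
Let $D_{ij}(\theta)$ be the average over block $j$ of the array of Taylor coefficients $\big(\partial_\alpha^\nu g(z_{it};\theta,\tilde\alpha_i)/\nu!\big)_{|\nu|\le s-1}$. With indices modulo $K$, put
$$X_{ik}(\theta)=\sum_{j=1}^Kw_{j+k}D_{ij}(\theta).$$

**Step 4: elimination of the effects.** For a complex array $x=(x_\nu)$ write $p_x(\delta)=\sum_\nu x_\nu\delta^\nu$. In the general version, let $\delta_i(x)$ solve $H_ip_x(\delta)=0$ in $\{\delta\in\mathbb C^{d_\alpha}:|\delta|\le bu\}$. Set $\delta_i(x)=0$ if there is not exactly one solution. Define
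$$F_i(x)=\tilde A_i'p_x(\delta_i(x)).$$
In the affine version $p_x(\delta)=x_0+x_1\delta$. We then clear the denominator and define
$$F_i(x)=\tilde A_i'\Pi_i(x_1)x_0,\qquad \Pi_i(x_1)=\det(H_ix_1)I-x_1\operatorname{adj}(H_ix_1)H_i .$$

In both versions the score and the estimated information are
$$\psi_i(\theta)=\frac{S_i}K\sum_{k=1}^K\operatorname{Re}F_i(X_{ik}(\theta)),\qquad \hat J=\frac1n\sum_{i=1}^nS_i\tilde A_i'\tilde G_{\theta i}.$$
The estimator $\hat\theta$ is the root of $\Psi(\theta)=n^{-1}\sum_i\psi_i(\theta)$ in $\mathcal N=\{\theta\in\Theta:|\theta-\tilde\theta|\le b^{3/2}/\sqrt T\}$. If there is not exactly one root, set $\hat\theta=\tilde\theta$.

The weights (3.2) cancel the low order cumulants of the sampling error, which are the source of the incidental parameter bias. Averaging over $k$ gives every block the same weight in the linear term, so the correction has no first order cost in variance.

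## 4. Asymptotic Theory

The constants $c,C>0$ in the conditions do not depend on $i$ or $T$.

**Condition 1 (Sampling and asymptotics).** (i) The sequences $(z_{it})_t$ are independent across $i$. (ii) Each is strictly stationary, with strong mixing coefficients $a_i(l)\le Ce^{-cl}$. (iii) $n,T\to\infty$ and $n\le CT^\kappa$ for some $\kappa\ge1$.

**Condition 2 (Regularity).** (i) $\Theta$ and $\mathcal A$ are compact and convex, and $(\theta_0,\alpha_{i0})$ is at distance at least $c$ from the boundary of $\Theta\times\mathcal A$. (ii) $g(z;\cdot)$ is $s$ times continuously differentiable, for an integer $s>2\kappa+2$. (iii) Its derivatives of orders $0,\dots,s$ are bounded on $\Theta\times\mathcal A$ by $M(z)$, where $EM(z_{it})^q\le C$ for some $q>8(\kappa+1)$. (iv) $\Omega_i\ge cI$.

**Condition 3 (Identification of the common parameter).** For all $\theta\in\Theta$,
$$Q(\theta):=\Big(\frac1n\sum_{i=1}^n\min_{\alpha\in\mathcal A}|g_i(\theta,\alpha)|^2\Big)^{1/2}\ge c\min\{|\theta-\theta_0|,u^2\}.$$

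Condition 3 concerns only an average, and is used only to locate $\tilde\theta$. None of the conditions restricts the rank of $G_{\alpha i}$ or the number of roots of $g_i(\theta_0,\cdot)$. When $n=O(T)$, Condition 2 asks for five derivatives, as FL do, and for more than 16 moments. FL require more than $10(d_\theta+d_\alpha+6)$ moments.

**Theorem 1 (Limit distribution without individual identification).** *Suppose that Conditions 1–3 hold and that $J(\tau)\ge cI$, with $\tau$ as in (3.1). Then, for either version of the estimator,*
$$\hat J^{1/2}\sqrt{nT}(\hat\theta-\theta_0)\to_dN(0,I),$$
$$J(\tau)-o_P(1)I\ \le\ \hat J\ \le\ J(0)+o_P(1)I .$$
*In particular, if the fraction of individuals with $\sigma_i<\tau$ tends to zero, at any rate, then*
$$J(0)^{1/2}\sqrt{nT}(\hat\theta-\theta_0)\to_dN(0,I).\tag{4.1}$$

The theorem holds along arbitrary sequences of distributions, so Wald inference is uniformly valid over the class defined by its assumptions. There need be no gap between strong and weak individuals, and all the $\sigma_i$ may tend to zero. Since $b$ can diverge arbitrarily slowly, $\tau$ can be placed below any sequence of larger order than $(\log T/T)^{1/4}$, or than $T^{-1/2}$ in the affine case.

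The next corollary specializes the theorem to the sampling scheme of FL. Here $\bar E$ denotes expectation over individuals.

**Corollary 1 (Fixed population).** *Let the individual effects and the laws of $(z_{it})_t$ be i.i.d. draws from a fixed distribution, and let Conditions 1–2 hold with nonrandom constants. Suppose that $\bar E\min_\alpha|g_i(\theta,\alpha)|^2>0$ for $\theta\ne\theta_0$, and that $J_+=\bar E[1\{\sigma_i>0\}J_i]$ is positive definite. Then $\hat J^{1/2}\sqrt{nT}(\hat\theta-\theta_0)\to_dN(0,I)$ and $\hat J\ge J_+-o_P(1)I$. If $\sigma_i>0$ almost surely, (1.1) holds with $J_s=\bar EJ_i$.*

Conditions 2(v) and 3(ii) of FL imply all the identification hypotheses here, including $\sigma_i>0$. The corollary therefore delivers the conclusion of their Theorem 5, for a different estimator, under weaker assumptions. The only qualifications are that we use a product parameter space, and that we state interiority and the positivity of $\Omega_i$ uniformly in $i$.

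We next consider moments of the individual effects. Let $\mu$ be $s$ times continuously differentiable on $\mathcal A$. Let $q_i(\delta)$ be the Taylor polynomial of degree $s-1$ of $\mu(\tilde\alpha_i+\delta)$, and set
$$\hat\mu_i=\frac1K\sum_{k=1}^K\operatorname{Re}q_i\big(\delta_i(X_{ik}(\hat\theta))\big).$$

**Corollary 2 (Smooth functions of individual effects).** *For the general version, under the assumptions of Theorem 1,*
$$n^{-1/2}\sum_{i=1}^nS_i\{\hat\mu_i-\mu(\alpha_{i0})\}\to_P0 .$$
*If only $o(\sqrt n)$ individuals have $\sigma_i<\tau$, then $n^{-1}\sum_iS_i\hat\mu_i=n^{-1}\sum_i\mu(\alpha_{i0})+o_P(n^{-1/2})$.*

## 5. Lower Bounds

We now show that the orders of the thresholds in Theorem 1 cannot be improved. In both results $\Theta=[-1,1]$ and $\mathcal A=[-1,1]^{d_\alpha}$, and the data are Gaussian and independent over time.

**Theorem 2 (Nonlinear models).** *Let $T^{1/\kappa}\le n\le T^\kappa$. There are absolute constants $c_0,c_1>0$ and, for large $T$, sets $\mathcal P_T$ of distributions in model (2.2) with the following properties.*

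*(i) Conditions 1–3 hold with common constants, and every individual has*
$$\sigma_i\ge c_0(\log n/T)^{1/4},\qquad J_i\ge c_0 .$$

*(ii) With the infimum taken over all estimators,*
$$\liminf_{T\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P_T}\ \Pr\Big(|\check\theta-\theta_0|\ge\frac{n^{c_1}}{\sqrt{nT}}\Big)\ge\frac12 .$$

In this range $\log n$ and $\log T$ have the same order. If the lower bound on $\sigma_i$ in (i) is multiplied by any diverging factor, Theorem 1 gives (4.1). Without that factor, even the rate $\sqrt{nT}$ is lost. This happens although $T\sigma_i^4\to\infty$ for every individual.

**Theorem 3 (Affine models).** *Let Condition 1(iii) hold and fix $h>0$, however large. In model (2.1), let $\mathcal P_T$ consist of the distributions with $\pi_i=hT^{-1/2}(1,\pm1)'$ and $|\theta_0|,|\alpha_{i0}|\le1/2$. These distributions satisfy Conditions 1–3, with $T\sigma_i^2=2h^2$ and $J_i\ge2/5$. No estimator satisfies (4.1) along every sequence from $\mathcal P_T$.*

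Hence, under Conditions 1–3 and $J(0)\ge cI$, a common lower bound $\sigma_i\ge\underline\sigma_T$ guarantees that (4.1) is attainable in affine models if and only if $T\underline\sigma_T^2\to\infty$. This condition does not involve $n$.

## 6. Conclusion

Inference on common parameters at the rate $\sqrt{nT}$ does not require all individual effects to be identified. The usual variance is attainable down to strengths of order $(\log T/T)^{1/4}$ in nonlinear models and $T^{-1/2}$ in affine models, and in general no further. The nonlinear lower bound uses two effects per individual, and we do not determine whether the logarithm is needed for a scalar effect. The tuning parameters were chosen to keep the proofs short, and their choice in finite samples remains to be studied.

## Appendix A. Preliminary Bounds

In Appendices A and B, statements hold for large $T$ and uniformly in $i$. The constants $c,C$ may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm. Constants may depend on $p$ when $p$ is described as fixed. A quantity is *negligible* if it is $O(T^{-\gamma})$ for every $\gamma>0$.

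We use two covariance inequalities (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If $\xi$ and $\zeta$ are measurable with respect to $\sigma$-fields with mixing coefficient $a$, then
$$|\mathrm{Cov}(\xi,\zeta)|\le Ca\|\xi\|_\infty\|\zeta\|_\infty,\qquad |\mathrm{Cov}(\xi,\zeta)|\le Ca^{1/2}\|\xi\|_4\|\zeta\|_4.\tag{A.1}$$
Together with Condition 2, they imply that $\Omega_i$, $A_i$ and $J_i$ are bounded.

**Truncation.** Put $B=T^{1/8}$, $m=\lceil\log T\rceil$ and $\varepsilon=T^{-\kappa-1/2}$. The probability that some $M(z_{it})$ exceeds $B$ is at most $CnT^{1-q/8}\to0$. We may therefore multiply $g$ and $M$ by $1\{M\le B\}$ in all sample quantities, and we do so from now on.

The population quantities $g_i,G_{\theta i},G_{\alpha i},\Omega_i,\sigma_i$ keep their original meaning. Truncation changes the expectations of $g$ and its derivatives by at most $CB^{1-q}\le C\varepsilon$. The part removed has $L^4$ norm $O(T^{-c})$. Since $s>2\kappa+2$,
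$$b\,(u^s+\varepsilon+\eta T^{-3\kappa/4})=o\big((nT)^{-1/2}\big).\tag{A.2}$$

### A.1. Moments of block averages

**Lemma 1.** *Let $Y_t$ be a stationary, centered real vector of fixed dimension that satisfies the mixing bound of Condition 1, with $|Y_t|\le CB$ and $\|Y_t\|_4\le C$.*

*(i) Its average over $L'\in[T/\log^2T,\,T]$ consecutive periods satisfies $\|\bar Y\|_p\le C\sqrt{p/L'}$ for $2\le p\le2m$.*

*(ii) Suppose $Y_t$ is a function of $z_{it}$. Let $Z=\sum_jw_{j+k}\bar Y_j$, where $\bar Y_j$ is the average over block $j$. Let $\xi$ be a complex function of the pilot data of individual $i$, with $|\xi|\le1$. Then, for $1\le|\nu|\le m$,*
$$|E\xi Z^\nu|\le1\{|\nu|>K\}\,E|\xi|\,L^{-|\nu|/2}T^{-3\kappa/4}+e^{-c\sqrt T}.$$

*Proof.* Consider a joint cumulant of $j\ge2$ coordinates of the process, at dates whose largest consecutive gap is $l$. It is a sum over at most $j^j$ partitions of products of moments, with coefficients bounded by $(j-1)!$.

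If $l\ge1$, replacing the variables after the gap by an independent copy makes the cumulant zero. By (A.1), the replacement changes a moment of order $r$ by at most $(CB)^re^{-cl}$. The cumulant is therefore at most $(Cj^2B)^je^{-cl}$ in absolute value. This bound is also valid for $l=0$.

At most $j!\,L'(l+1)^{j-1}$ tuples of dates have largest gap $l$, and $\sum_l(l+1)^{j-1}e^{-cl}\le(Cj)^j$. Hence the joint cumulants of order $j\le2m$ of $\sqrt{L'}\,\bar Y$ are bounded by
$$L'\big(Cj^4B/\sqrt{L'}\big)^j\le T\rho^j,\qquad \rho=T^{-3/8}\log^6T.\tag{A.3}$$

(i) The second cumulants are bounded, by (A.1). For $j\ge3$, the bound (A.3) is at most $(T^{1/3}\rho)^j\le(2m)^{-j}$.

For even $p$, write the $p$th moment of a coordinate as a sum over partitions of products of cumulants. Singletons contribute zero. There are at most $2^p$ choices of the subset covered by pairs, and its pairings contribute at most $(Cp)^{p/2}$ in total. The remaining $r$ elements have at most $(2m)^r$ partitions into sets of size three or more, each contributing at most $(2m)^{-r}$. The moment is thus at most $2^p(Cp)^{p/2}$. Other values of $p$ follow by monotonicity of the norms.

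(ii) Expand $Z^\nu$ into products of block averages and apply (A.1) at each gap. This replaces the pilot and the blocks by independent copies, at a total cost of at most $(CB)^me^{-c\ell}$. After decreasing $c$, the cost is at most $e^{-c\sqrt T}$.

For independent, identically distributed blocks, a cumulant of order $j$ of $\sqrt LZ$ equals $\sum_kw_k^j$ times the corresponding cumulant of one block. It vanishes for $j\le K$, by centering and (3.2). For $j>K$ it is at most $T(C\rho)^j$.

Moments of order $1\le r\le K$ therefore vanish. For $K<r\le m$, each of the at most $m^r$ contributing partitions has at most $r/(K+1)$ sets. The moment of $\sqrt LZ$ is then at most
$$\big(Cm\rho T^{1/(K+1)}\big)^r\le T(Cm\rho)^{K+1}\le T^{-3\kappa/4}.$$
The first inequality holds because the base is less than one. The second holds because $3(K+1)/8-1\ge3\kappa/4+1/8$. ∎

Consider $M$ and the derivatives of $g$ of orders $0,\dots,s-1$. Let $\Delta_{i0}$ be the largest deviation of their pilot averages from their expectations, over $\Theta\times\mathcal A$. Let $\Delta_i$ be the largest such deviation over the $K$ blocks.

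These functions are $CB$-Lipschitz in the parameters. Apply Lemma 1(i) with $p=2m$ on a net of mesh $1/T$. The net has at most $T^C$ points and $T^{C/(2m)}$ is bounded, so
$$\|\Delta_{i0}\|_{2m}\le Cbu^2,\qquad\|\Delta_i\|_{2m}\le Cu^2.\tag{A.4}$$
By Markov's inequality, the events
$$\mathcal E_i=\{\Delta_{i0}\le\eta/4\},\qquad\mathcal M_i=\{\Delta_i\le bu^2\}$$
fail with probability at most $(C/b)^{2m}$, which is negligible.

The pilot and block averages of $M$ and $M^2$ have bounded $L^p$ norms for each fixed $p$. For $M^2$, apply Lemma 1(i) to $(M^2-EM^2)/B^2$.

### A.2. Pilot estimates and screening

**Lemma 2.** $\tilde\theta-\theta_0=O_P(b/\sqrt T)$.

*Proof.* Fix $p>d_\theta+d_\alpha$. Morrey's inequality gives $\sup|f|^p\le C\int(|f|^p+|\nabla f|^p)$ on $\Theta\times\mathcal A$. Apply it to $f=\tilde g_i-E\tilde g_i$ and use Lemma 1(i). This gives $\|\sup|\tilde g_i-g_i|\|_p\le Cb/\sqrt T$.

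By the triangle inequality and $Q(\theta_0)=0$, the value of $Q$ at the minimizer in Step 1 is at most
$$2\Big(n^{-1}\sum_i\sup|\tilde g_i-g_i|^2\Big)^{1/2}=O_P(b/\sqrt T).$$
Since $b/\sqrt T=o(u^2)$, Condition 3 gives the rate. Rounding preserves it. ∎

We now use Le Cam's discretization device. With probability arbitrarily close to one, $\tilde\theta$ is one of a bounded number of lattice points within $Cb/\sqrt T$ of $\theta_0$. To prove an $o_P$ or $O_P$ statement, it is therefore enough to replace $\tilde\theta$ by an arbitrary deterministic sequence at that distance. We then say that $\tilde\theta$ is *frozen*. With $\tilde\theta$ frozen, all quantities indexed by $i$ are independent across $i$.

**Lemma 3.** *Let $\tilde\theta$ be frozen.*

*(i) In the general version, on $\mathcal E_i$, $\sigma_i\ge\tau$ implies $S_i=1$, and $S_i=1$ implies $|\tilde\alpha_i-\alpha_{i0}|\le5u$ and $|\tilde G_{\alpha i}-G_{\alpha i}|\le Cu$.*

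*(ii) In both versions, $\Pr(S_i=0)\to0$ when $\sigma_i\ge\tau$. For each fixed $p$,*
$$\|S_i(\tilde A_i-A_i)\|_p+\|S_i(\tilde G_{\theta i}-G_{\theta i})\|_p\to0 .$$

*Proof.* Let $\alpha^\circ\in\mathcal A_T$ be within $C/T$ of $\alpha_{i0}$.

(i) On $\mathcal E_i$ we have $\sup_\alpha|\tilde g_i(\tilde\theta,\alpha)-g_i(\theta_0,\alpha)|\le\eta/2$. The set of grid points examined in (S2) therefore contains $\alpha^\circ$, and hence $\tilde\alpha_i$. So (S2) implies $|\tilde\alpha_i-\alpha_{i0}|\le5u$, which gives $|\tilde G_{\alpha i}-G_{\alpha i}|\le Cu$.

If $\sigma_i\ge\tau$, every point of that set is within $2\eta/\tau=2u$ of $\alpha_{i0}$, so (S2) holds. Then $\sigma_{\min}(\tilde G_{\alpha i})\ge\tau-Cu\ge\tau/2$, which is (S1).

(ii) Put $v=|\tilde\alpha_i-\alpha_{i0}|+|\tilde G_{\alpha i}-G_{\alpha i}|/\tau$. We first show the claim about $\Pr(S_i=0)$ and that $\|S_iv\|_p\le C/b$. In the general version both follow from (i), because $v\le T^C$ and $\Pr(\mathcal E_i^c)$ is negligible.

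In the affine version $\tilde G_{\alpha i}$ does not depend on $\tilde\alpha_i$. By Lemma 1(i),
$$r:=|\tilde G_{\alpha i}-G_{\alpha i}|+|\tilde g_i(\tilde\theta,\alpha_{i0})|+1/T$$
satisfies $\|r\|_p\le Cb/\sqrt T=C\tau/b$. Comparison with $\alpha^\circ$ gives $|\tilde g_i(\tilde\theta,\tilde\alpha_i)|\le Cr$, so $|\tilde G_{\alpha i}(\tilde\alpha_i-\alpha_{i0})|\le Cr$. Thus $S_iv\le Cr/\tau$. Also, $\sigma_i\ge\tau$ and $S_i=0$ together force $r>\tau/2$. Both claims follow.

The envelope bound, Lemma 1(i) and Hölder's inequality now give $\|S_i(\tilde G_{\theta i}-G_{\theta i})\|_p\le C/b$.

Next let $U_{ir}^\circ$ be the batch sums at the true parameters, and let $\Omega^\circ=T_0^{-1}\sum_rU^\circ_{ir}U^{\circ\prime}_{ir}$. By (A.1), $|E\Omega^\circ-\Omega_i|\le C/b$. Lemma 1(i), applied to the centered batch products divided by $b^2B^2$, gives $\|\Omega^\circ-E\Omega^\circ\|_p=O(T^{-c})$. By the Cauchy–Schwarz inequality,
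$$T_0^{-1}\sum_r|U_{ir}-U^\circ_{ir}|^2\le Cb\,(v+b/\sqrt T)^2\;T_0^{-1}\sum_{t\le T_0}M(z_{it})^2 .$$
It follows that
$$d:=v+|\tilde G_{\theta i}-G_{\theta i}|+|\tilde\Omega_i-\Omega_i|$$
satisfies $\|S_id\|_p\le Cb^{-1/2}$ for each fixed $p$.

Suppose $S_i=1$. The matrix $P(G,\Omega)$ depends on $G$ only through its column space. Multiply $\tilde G_{\alpha i}$ and $G_{\alpha i}$ on the right by $(\tilde G_{\alpha i}'\tilde G_{\alpha i})^{-1/2}$. The first matrix then has orthonormal columns, and the second is within $Cd$ of it. The map $P$ is uniformly Lipschitz near such arguments when $\Omega$ is near $\Omega_i$. Hence $|\tilde A_i-A_i|\le Cd$ if $d\le c$.

If $d>c$, then $\tilde\Omega_i\ge I/b$ gives $|\tilde A_i-A_i|\le Cb(1+d)\le Cbd^4$. In all cases $S_i|\tilde A_i-A_i|\le CS_i(d+bd^4)$, whose $L^p$ norm tends to zero. ∎

## Appendix B. Asymptotic Distribution

### B.1. Expansion of the score

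Let $\bar g_{ij}$ be the average of $g(z_{it};\theta_0,\alpha_{i0})$ over block $j$, and let $\bar g_i=K^{-1}\sum_j\bar g_{ij}$. Lemma 1(i) and (A.1) give, for fixed $p$,
$$E\bar g_i=O(\varepsilon),\qquad\|\bar g_{ij}\|_p\le C/\sqrt T,\qquad T\,\mathrm{Var}(\bar g_i)-\Omega_i\to0.\tag{B.1}$$

**Lemma 4.** *Let $\tilde\theta$ be frozen. Let $\chi_i$ be the indicator of $\mathcal E_i\cap\mathcal M_i$ in the general version, and let $\chi_i=1$ in the affine version. When $\chi_i=1$, $\psi_i$ is continuously differentiable on $\mathcal N$. Moreover:*

*(a) $E\chi_i\psi_i(\theta_0)=o((nT)^{-1/2})$;*

*(b) $\|\chi_i\psi_i(\theta_0)-S_iA_i'\bar g_i\|_2=o(T^{-1/2})$;*

*(c) $E\big[\chi_i\sup_{\mathcal N}|\partial_\theta\psi_i-S_iJ_i|\big]\to0$.*

*Proof.* We drop the index $i$ from pilot quantities and write $\tilde G=\tilde G_{\alpha i}$. When $S=1$,
$$H\tilde G=I,\qquad\tilde A'\tilde G=0,\qquad|H|\le C/\tau .$$

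**Part I: the general version is holomorphic.** Work on $\mathcal E_i\cap\{S=1\}$, where $|\tilde A|\le Cb$. Put $\delta_0=\alpha_{i0}-\tilde\alpha$, so that $|\delta_0|\le5u$.

Let $x^\circ$ be the expected array of Taylor coefficients at $(\theta_0,a)$, evaluated at $a=\tilde\alpha$. Let $\mathcal D$ be the open complex polydisc of radius $\eta$ around $x^\circ$. The linear coefficient of $x^\circ$ is within $Cu$ of $\tilde G$. For $x\in\mathcal D$ and $|\delta|\le bu$, this fact and Taylor's theorem give
$$|\partial p_x(\delta)-\tilde G|\le C(u+|\delta|),\qquad|p_{x^\circ}(\delta_0)|\le C(u^s+\varepsilon),\qquad|p_x(\delta_0)|\le C\eta.\tag{B.2}$$

On the ball $|\delta|\le bu$, the map $\delta\mapsto\delta-Hp_x(\delta)$ has Lipschitz constant at most $Cbu/\tau=C/b$. It sends $\delta_0$ to a point of norm at most $5u+C\eta/\tau\le Cu$. It therefore maps the ball into the smaller ball of radius $Cu$, and has a unique fixed point. This fixed point is $\delta(x)$. It is holomorphic on $\mathcal D$ by the implicit function theorem, and
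$$|\delta(x)|\le Cu,\qquad|\delta(x)-\delta_0|\le C|p_x(\delta_0)|/\tau.\tag{B.3}$$

On the segment from $\delta_0$ to $\delta(x)$ we have $|\tilde A'\partial p_x|\le C|\tilde A|u$, because $\tilde A'\tilde G=0$. Since $u/\tau=b^{-2}$,
$$|F(x)-\tilde A'p_x(\delta_0)|\le C|\tilde A|\,b^{-2}|p_x(\delta_0)|.\tag{B.4}$$
Implicit differentiation in the direction of an array $h$ gives
$$dF(x)h=\tilde A'\big[I-\partial p_x(H\partial p_x)^{-1}H\big]p_h,$$
with all polynomials evaluated at $\delta(x)$. Hence
$$|dF(x)h-\tilde A'h_0|\le C|\tilde A|\,b^{-2}|h|.\tag{B.5}$$

**Part II: claims (b) and (c) in the general version.** On $\mathcal M_i$ we have $|X_{ik}(\theta)-x^\circ|\le Cbu^2=C\eta/b$ for all $\theta\in\mathcal N$. So $X_{ik}(\theta)\in\mathcal D$, and $\psi_i$ is continuously differentiable.

On the same event $\partial_\theta X_{ik}$ is bounded, and its component $\nu=0$ equals $G_{\theta i}+O(u)$. Claim (c) follows from (B.5) and Lemma 3(ii).

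Taylor's theorem gives $p_{X_{ik}(\theta_0)}(\delta_0)=\sum_jw_{j+k}\bar g_{ij}+O(u^s)$ on $\mathcal M_i$. The average of the leading term over $k$ is $\bar g_i$. Claim (b) follows from (B.4), (B.1) and Lemma 3(ii), since $\Pr(\chi_i=0)$ is negligible.

**Part III: claim (a) in the general version.** Let $Z=X_{ik}(\theta_0)-x^\circ$. Let $f$ be any scalar function that is determined by the pilot data of individual $i$, and is holomorphic and bounded by one on the open polydisc of radius $\eta$ around zero. We show that
$$\big|E[1_{\mathcal M_i}f(Z)]-Ef(0)\big|\le CT^{-3\kappa/4}.\tag{B.6}$$

By Cauchy's estimates, the Taylor coefficients of $f$ satisfy $|f_\nu|\le\eta^{-|\nu|}$. Let $f^{[m]}$ be its Taylor polynomial of degree $m$. On $\mathcal M_i$,
$$|f(Z)-f^{[m]}(Z)|\le\sum_{j>m}(C/b)^j,$$
which is negligible. Since $|Z|\le C\Delta_i$, (A.4) gives
$$\|f^{[m]}(Z)\|_2\le\sum_{j\le m}\big(C\|\Delta_i\|_{2m}/\eta\big)^j\le2 .$$
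So $E[1_{\mathcal M_i^c}f^{[m]}(Z)]$ is also negligible.

It remains to bound $Ef_\nu Z^\nu$ for $1\le|\nu|\le m$. For each $a\in\mathcal A_T$, apply Lemma 1(ii) to the centered coefficient array at $(\theta_0,a)$, with $\xi=1\{\tilde\alpha=a\}f_\nu\eta^{|\nu|}$. The values $E|\xi|$ sum to at most one over $a$. Summing over $a$ and $\nu$ gives the bound
$$T^{-3\kappa/4}\sum_{j\ge1}\Big(\frac C{\eta\sqrt L}\Big)^j+T^C(C/\eta)^me^{-c\sqrt T}.$$
As $\eta\sqrt L\to\infty$, this proves (B.6).

By (B.2) and (B.4), the function $z\mapsto1_{\mathcal E_i}SF(x^\circ+z)$ is bounded by $Cb\eta$. Its value at zero is $O(b(u^s+\varepsilon))$. Apply (B.6) to its rescaled coordinates and use (A.2). This proves (a).

**Part IV: the affine version.** Let $G^w(\theta)$ and $g^w(\theta)$ be the weighted sums of the block averages of $\partial_\alpha g$ and of $g(\cdot\,;\theta,\alpha_{i0})$, with weights $w_{j+k}$. The identity $\Pi(x_1)x_1=0$ removes the expansion point:
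$$F(X_{ik}(\theta))=\tilde A'\Pi(G^w(\theta))\,g^w(\theta).\tag{B.7}$$
Put $V=x_1-\tilde G$ and $\zeta=|V|/\tau$. When $S=1$,
$$\tilde A'\Pi(x_1)=\tilde A'\big[\det(I+HV)I-V\operatorname{adj}(I+HV)H\big].$$
This differs from $\tilde A'$ by at most $C|\tilde A|\zeta(1+\zeta)^{d_\alpha}$. Its derivative in $x_1$ is at most $C|\tilde A|\tau^{-1}(1+\zeta)^{d_\alpha}$.

Lemma 1(i) and the envelope bound give, for each fixed $p$,
$$\Big\|\sup_{\mathcal N}\big(|G^w-\tilde G|+|g^w|+|\partial_\theta g^w-G_{\theta i}|\big)\Big\|_p\le\frac{Cb^{3/2}}{\sqrt T}=\frac{C\tau}{\sqrt b},$$
and $\|\sup_{\mathcal N}|\partial_\theta G^w|\|_p\le C$. Claims (b) and (c) follow from (B.7) by the product rule, Hölder's inequality, (B.1) and Lemma 3(ii).

For (a), multiply (B.7) at $\theta_0$ by $S$. The result is a polynomial of degree at most $d_\alpha+1\le K$ in the centered variables $(G^w-EG^w,\,g^w-Eg^w)$. Its coefficients depend on the pilot only and are bounded by $T^C$. By Lemma 1(ii), the nonconstant terms have negligible expectations. The constant term $S\tilde A'\Pi(EG^w)Eg^w$ has $L^1$ norm $O(\varepsilon)$. Now use (A.2). ∎

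### B.2. Proof of Theorem 1

**Part I: linear representation.** Freeze $\tilde\theta$ and put $J_S=n^{-1}\sum_iS_iJ_i$. Lemma 3(ii) gives
$$\hat J-J_S\to_P0,\qquad J(\tau)-o_P(1)I\le J_S\le J(0).$$
This proves the bounds on $\hat J$.

With probability tending to one, $\chi_i=1$ for all $i$. The remainders $\chi_i\psi_i(\theta_0)-S_iA_i'\bar g_i$ are independent. By (A.1) and (B.1), $ES_i\bar g_i=O(\varepsilon)$. By Lemma 4(a) and (b), the remainders then have means $o((nT)^{-1/2})$ and variances $o(1/T)$. Together with Lemma 4(c), this gives
$$\sqrt{nT}\,\Psi(\theta_0)=W+o_P(1),\qquad\sup_{\mathcal N}|\partial_\theta\Psi-J_S|\to_P0,$$
where $W=\sqrt{T/n}\sum_iS_iA_i'\bar g_i=O_P(1)$.

With probability tending to one, the map $\theta\mapsto\theta-J_S^{-1}\Psi(\theta)$ has Lipschitz constant at most $1/2$ on $\mathcal N$. Because $n\to\infty$, it also maps the ball $\{|\theta-\theta_0|\le T^{-1/2}\}\subset\mathcal N$ into itself. So $\Psi$ has exactly one root in $\mathcal N$, and
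$$\hat J^{1/2}\sqrt{nT}(\hat\theta-\theta_0)=-J_S^{-1/2}W+o_P(1).$$
By discretization, these conclusions also hold for the actual $\tilde\theta$.

**Part II: normality.** The selection depends on $\tilde\theta$, so we treat the two jointly. Let $\vartheta$ be a deterministic sequence of lattice points within $Cb/\sqrt T$ of $\theta_0$. Compute $S_i$, $J_S$ and $W$ at $\vartheta$. By independence, $J_S-\bar J\to_P0$, where $\bar J=EJ_S\ge cI$.

For fixed $v\in\mathbb R^{d_\theta}$ put $\phi_i=\exp\{\mathrm i\sqrt{T/n}\,v'\bar J^{-1/2}A_i'\bar g_i\}$. By (B.1),
$$E\phi_i=1-\frac{v'\bar J^{-1/2}J_i\bar J^{-1/2}v}{2n}+o(1/n).$$
Hence $\prod_i(E\phi_i)^{S_i}\to_Pe^{-|v|^2/2}$. Now
$$E\big[1\{\tilde\theta=\vartheta\}e^{\mathrm iv'\bar J^{-1/2}W}\big]=E\Big[1\{\tilde\theta=\vartheta\}\prod_i(1-S_i+S_i\phi_i)\Big].$$
Replace the $\phi_i$ by their means one at a time. Given the data of all other individuals, the multiplier of $\phi_i$ is bounded by one and depends only on the pilot data of individual $i$. By (A.1), the total error is at most $Cne^{-c\ell}\to0$.

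The last display therefore equals $\Pr(\tilde\theta=\vartheta)e^{-|v|^2/2}+o(1)$. The same holds with $J_S$ in place of $\bar J$. Sum over the boundedly many lattice points $\vartheta$, and then enlarge their range using Lemma 2. This gives $J_S^{-1/2}W\to_dN(0,I)$ at the actual $\tilde\theta$.

Finally, (4.1) follows because the $J_i$ are bounded. ∎

### B.3. Proofs of the corollaries

*Proof of Corollary 1.* The strong law and monotonicity in $\tau$ give $J(\tau)\to J_+$ and $J(0)\to J_s$ almost surely. It remains to check Condition 3.

Choose $\sigma_*>0$ such that $\bar E[1\{\sigma_i\ge\sigma_*\}J_i]$ is positive definite. Let $\sigma_i\ge\sigma_*$ and $h=\theta-\theta_0$, and let $\alpha$ minimize $|g_i(\theta,\cdot)|$. Then
$$\sigma_*|\alpha-\alpha_{i0}|\le|g_i(\theta_0,\alpha)|\le|g_i(\theta,\alpha_{i0})|+C|h|\le C|h| .$$
A Taylor expansion now gives
$$|g_i(\theta,\alpha)|^2\ge\min_\delta|G_{\theta i}h+G_{\alpha i}\delta|^2-C|h|^3\ge c\,h'J_ih-C|h|^3 .$$
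Averaging yields $Q(\theta)\ge c|h|$ on a fixed neighborhood of $\theta_0$, almost surely for large $n$.

The functions $\min_\alpha|g_i(\cdot,\alpha)|^2$ are uniformly Lipschitz, so $Q^2$ converges uniformly to a continuous limit. By assumption, this limit is bounded away from zero outside the neighborhood. Theorem 1 thus applies conditionally on almost every sequence of individuals. Dominated convergence removes the conditioning. ∎

*Proof of Corollary 2.* Freeze $\tilde\theta$ and first evaluate $\hat\mu_i$ at $\theta_0$. Consider
$$z\mapsto1_{\mathcal E_i}S_i\{q_i(\delta_i(x^\circ+z))-\mu(\alpha_{i0})\}.$$
By (B.2) and (B.3), this function is holomorphic and bounded by $Cu$. Its value at zero is $O((u^s+\varepsilon)/\tau)=o(n^{-1/2})$. By (B.6), the independent variables $\chi_iS_i\{\hat\mu_i-\mu(\alpha_{i0})\}$ have means $o(n^{-1/2})$ and variances $O(u^2)$. Their normalized sum tends to zero in probability.

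Their derivatives in $\theta$ are $O(1/\tau)$ on $\mathcal N$. Substituting $\hat\theta$ thus changes the normalized sum by $O_P(1/(\tau\sqrt T))=o_P(1)$. The last assertion follows from Lemma 3(i) and the boundedness of $\mu$. ∎

## Appendix C. Lower Bounds

### C.1. Proof of Theorem 2

Put $C_1=(48e)^4$ and
$$k=\Big\lfloor\frac{\log n}{8\log(eC_1)}\Big\rfloor,\qquad\lambda^2=\frac k{e^3C_1^2},\qquad\varsigma^2=\frac\lambda{\sqrt T},\qquad\vartheta=\frac{e^{k/2}}{\sqrt n}.$$
Take $T$ large enough that $\lambda\ge1$. Let $\mathcal P_T$ consist of the distributions with $\theta_0\in\{0,\vartheta/\sqrt T\}$ and $\alpha_{i0}=\varsigma(r_i,r_i^2)'$, where $|r_i|\le1/16$. Conditions 1 and 2 hold, with $\Omega_i=I$.

**Part I: identification.** Let
$$\Phi(v)=(v_1+v_1v_2,\ v_2-v_1^2,\ v_1^2+v_2^2)',\qquad v_0=(r,r^2)',\qquad r=r_i .$$
Then
$$-g_i(\theta,\varsigma v)=\varsigma^2\{\Phi(v)-\Phi(v_0)\}+(\theta-\theta_0)e_3 .$$
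For every $h\in\mathbb R^2$ we have $|\Phi(h)|\ge\max(|h|^2,|h|-|h|^2)\ge|h|/2$. Also,
$$|\Phi(v_0+h)-\Phi(v_0)-\Phi(h)|\le3|v_0||h|\le|h|/4 .$$
Hence $\sigma_i\ge\varsigma/4\ge c_0(\log n/T)^{1/4}$.

Next let $d$ be the norm of the first two coordinates of $\Phi(v)-\Phi(v_0)$, and suppose $d\le1/2$. Then $\beta=v_2-v_1^2$ satisfies $|\beta|\le d$, and $\Phi_1(v)=(1+\beta)v_1+v_1^3$. The function $x\mapsto(1+\beta)x+x^3$ has slope at least $1/2$. Its values at $v_1$ and at $r$ differ by at most $d+|r|d$. So $|v_1-r|\le3d$, and therefore $|v-v_0|\le Cd$ and $|\Phi_3(v)-\Phi_3(v_0)|\le Cd$. This gives
$$|g_i(\theta,\varsigma v)|\ge\max\{\varsigma^2d,\ |\theta-\theta_0|-C\varsigma^2d\}\ge c|\theta-\theta_0| .$$
If $d>1/2$, then $|g_i|\ge\varsigma^2/2$.

Thus $\min_\alpha|g_i(\theta,\alpha)|\ge c\min(|\theta-\theta_0|,\varsigma^2)$ with an absolute constant $c$. Condition 3 follows because $\varsigma^2$ and $u^2$ have the same order. Letting $(\theta,\alpha)$ approach the true value along lines gives $|G_{\theta i}+G_{\alpha i}\delta|\ge c$ for all $\delta$. Hence $J_i\ge c^2$. This proves (i).

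**Part II: a moment identity.** Let $R$ be a real polynomial on $\mathbb R^3$ of degree at most $k$. Since $\gamma(\mathrm i)=0$ and $\dot\gamma(\mathrm i)=(-2,0,-2\mathrm i)'$,
$$\partial_3R(0)=-\tfrac12\operatorname{Im}\frac{d}{dr}R(\gamma(r))\Big|_{r=\mathrm i}.$$
The polynomial $R\circ\gamma$ has degree at most $4k$. Interpolate it at equally spaced nodes $t_0,\dots,t_{4k}$ spanning $[-1/16,1/16]$, with Lagrange basis $l_j$. With $\beta_j=-\frac12\operatorname{Im}\dot l_j(\mathrm i)$ we obtain
$$\sum_j\beta_jR(\gamma(t_j))=\partial_3R(0).\tag{C.1}$$
Taking $R=1$ gives $\sum_j\beta_j=0$.

The node spacing is $1/(32k)$. On the disc $|z-\mathrm i|\le1$ we therefore have $|l_j(z)|\le(96k)^{4k}/\{j!(4k-j)!\}$. Cauchy's estimate gives
$$\sum_j|\beta_j|\le\frac{(192k)^{4k}}{(4k)!}\le C_1^k .$$

**Part III: two priors.** Let $\beta_j^\pm$ be the positive and negative parts of $\beta_j$, and put
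$$\omega=\frac\vartheta\lambda\sum_j\beta_j^+=\frac\vartheta\lambda\sum_j\beta_j^-\le\vartheta C_1^k\to0 .$$
Under the first prior, $\theta_0=0$ and the $r_i$ are i.i.d. with law $(1-\omega)\delta_0+(\vartheta/\lambda)\sum_j\beta_j^+\delta_{t_j}$, where $\delta_t$ is a point mass. Under the second prior, $\theta_0=\vartheta/\sqrt T$ and $\beta_j^-$ replaces $\beta_j^+$.

The statistics $\sqrt T\bar y_i\sim N(\lambda\gamma(r_i)+\sqrt T\theta_0e_3,\,I)$ are sufficient. Put $x_j=\lambda\gamma(t_j)$, so that $|x_j|\le\lambda$, and let $\Lambda_x(y)=e^{x'y-|x|^2/2}$. Relative to $N(0,I)$, the two marginal densities for one individual are
$$f_0=1-\omega+\frac\vartheta\lambda\sum_j\beta_j^+\Lambda_{x_j},\qquad f_1=(1-\omega)\Lambda_{\vartheta e_3}+\frac\vartheta\lambda\sum_j\beta_j^-\Lambda_{x_j+\vartheta e_3}.$$
Their difference is
$$f_0-f_1=\vartheta\Big[\frac1\lambda\sum_j\beta_j\Lambda_{x_j}-y_3\Big]+\big[\vartheta y_3-(1-\omega)(\Lambda_{\vartheta e_3}-1)\big]-\frac\vartheta\lambda\sum_j\beta_j^-(\Lambda_{x_j+\vartheta e_3}-\Lambda_{x_j}).$$
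We bound the three terms in $L^2(N(0,I))$.

For the first term, use the Hermite expansion $\Lambda_x=\sum_\nu x^\nu\mathrm{He}_\nu(y)/\nu!$. By (C.1), the terms with $|\nu|\le k$ cancel $y_3$ exactly. For $|x|\le\lambda$, the remaining part of $\Lambda_x$ has squared norm
$$\sum_{j>k}\frac{|x|^{2j}}{j!}\le\sum_{j>k}\Big(\frac{e\lambda^2}k\Big)^j\le(eC_1)^{-2k}.$$
The first term therefore has norm at most $\vartheta e^{-k}$.

The second term has norm at most $C(\vartheta^2+\omega\vartheta)$.

For the third term, $\|\partial\Lambda_x/\partial x_3\|_2^2=(1+x_3^2)e^{|x|^2}\le e^{2|x|^2}$. The relevant points have $|x|\le2\lambda$, so the norm is at most $\omega\vartheta e^{4\lambda^2}\le\omega\vartheta e^k$.

Since $(eC_1)^k\le n^{1/8}$, we conclude that
$$\|f_0-f_1\|_2\le\vartheta e^{-k}+C\vartheta^2(eC_1)^k\le n^{-1/2}e^{-k/2}+Cn^{-3/4}=o(n^{-1/2}).$$

As $f_0\ge1/2$, the chi-square divergence for one individual is $o(1/n)$. The total variation distance between the two marginal laws of the whole sample thus tends to zero. The error probabilities of any test between the priors have a sum of at least $1-o(1)$.

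Apply this to the test that picks the value of $\theta_0$ nearer to $\check\theta$. Under one of the priors, and hence under some element of $\mathcal P_T$,
$$\Pr\Big(|\check\theta-\theta_0|\ge\frac{e^{k/2}}{2\sqrt{nT}}\Big)\ge\frac12-o(1).$$
Part (ii) follows for any positive $c_1<1/\{16\log(eC_1)\}$. ∎

### C.2. Proof of Theorem 3

Here $\Omega_i=(1+\alpha_{i0}^2)I$ and $\sigma_i=|\pi_i|$. The distance from $e_1$ to the span of $\pi_i$ is $1/\sqrt2$. Hence
$$J_i=\frac1{2(1+\alpha_{i0}^2)},\qquad Q(\theta)\ge\frac{|\theta-\theta_0|}{\sqrt2}.$$
This verifies the stated properties of $\mathcal P_T$.

For small $\phi$, set $\theta_0=\phi/\sqrt T$ and $\alpha_{i0}=-\phi/(2h)$. Draw the signs in $\pi_i$ independently with equal probabilities. The sufficient statistics $\sqrt T(\bar x_i',\bar y_i')$ are then i.i.d. Their law is the equal mixture of two normal laws with identity covariance and means $(h,\pm h,\phi/2,\mp\phi/2)$.

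This family does not depend on $T$ and is differentiable in quadratic mean. At $\phi=0$ its score is $\{y_1-y_2\tanh(hx_2)\}/2$, and its information is
$$I_h=\frac{1+E\tanh^2(hx_2)}4<\frac12 .$$
By local asymptotic normality and the Neyman–Pearson lemma, a test of $\phi=0$ with limiting size $1/2$ has limiting power at most $\Pr\{N(0,1)\le\sqrt{I_h}\}$ against $\phi=n^{-1/2}$ (van der Vaart, 1998, Chapters 7 and 15).

Suppose an estimator $\check\theta$ satisfied (4.1) along every sequence. At each of these two values of $\phi$, the convergence would be uniform over sign vectors, and so would hold under the mixture. In both cases $J(0)\to1/2$. Thus $\sqrt{nT}\check\theta$ would converge to $N(0,2)$ under the null and to $N(1,2)$ under the alternative.

The test that rejects when $\check\theta>0$ would then have limiting size $1/2$ and limiting power $\Pr\{N(0,1)\le\sqrt{1/2}\}$. This exceeds the bound above, a contradiction. ∎
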